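# The optimal convergence factor of preconditioned iterations for block lower triangular Toeplitz systems with variable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block lower triangular Toeplitz (BLTT) systems from variable-coefficient evolutionary equations are usually preconditioned by constant-coefficient operators. We determine how fast such an iteration can converge. The matrix is $\sum_jT_N(s_j)\otimes K_j$, where each $K_j$ is spectrally equivalent to a known positive definite matrix and the phase differences of the symbols $s_j$ are uniformly less than $\pi$. The $K_j$ need not commute. Among deterministic methods that access them only through rounds of matrix-vector products, the best size-independent convergence factor is given by an explicit angle condition. A short recurrence, applied to a zero-padded block $\alpha$-circulant approximation, attains it.

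For a stiffness matrix and a known mass matrix, this factor equals the conjugate gradient factor exactly when the temporal symbol has nonnegative real part, as for A-stable schemes. In that case no padding is needed, $\alpha$ is independent of the mesh, and the coefficient may depend on time. The heat equation with contrast $\kappa$ then takes $O(\sqrt\kappa)$ rounds per digit. By contrast, MINRES on the time-reversed system needs $\Omega(\kappa)$ steps per digit in the worst case, for every coefficient-independent positive definite preconditioner with uniform spectral bounds, when $N$ is even and $h^2=o(\tau)$. So does GMRES with the mean-value $\alpha$-circulant preconditioner for backward Euler.

## 1 Introduction

We study the linear system
$$
\mathcal A\mathbf u=\mathbf f,\qquad \mathcal A=\sum_{j=1}^pT_N(s_j)\otimes K_j,\qquad 
T_N(s)=\begin{bmatrix}s^{(0)}&&\\ \vdots&\ddots&\\ s^{(N-1)}&\cdots&s^{(0)}\end{bmatrix},\tag{1}
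$$
where $s(z)=\sum_ns^{(n)}z^n$ and the $K_j\in\mathbb R^{M\times M}$ are symmetric positive definite (SPD). Thus $\mathcal A$ is a possibly dense BLTT matrix with symmetric blocks. The main example is the all-at-once discretization of
$$
b(\mathbf x)\,\partial_t^\gamma u-\nabla\cdot(a(\mathbf x)\nabla u)=f,\qquad 0<\gamma<2.
$$
There $K_1$ is the stiffness matrix, $K_2$ is the mass matrix, $s_1=1$, and $s_2$ generates the temporal scheme.

Pestana and Wathen [17] symmetrized Toeplitz systems by reversing the order of the equations. McDonald, Pestana and Wathen [14] carried this idea over to evolutionary problems. Li, Lin, Hon and Wu [9] then introduced the absolute-value block $\alpha$-circulant (ABAC) preconditioner. For commuting blocks with diagonal dominance, they proved that MINRES converges at a size-independent rate if $\alpha$ is small enough. Block $\alpha$-circulant preconditioning of the unsymmetrized system is analyzed in [10, 11, 20].

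These preconditioners can be applied by fast transforms when the coefficients are constant. For variable coefficients, [9] replaces $a$ by its mean value. That case lies outside the theorem of [9], and the contrast $\max a/\min a$ in its tests is at most about $1.1$. Other preconditioners for variable coefficients appear in [8, 12, 16], and [12, 16] prove mesh-independent bounds that deteriorate with the contrast. These works do not determine the best rate obtainable from constant-coefficient solvers, or whether symmetrization can reach it.

We answer both questions. Suppose that $K_j$ has contrast $\kappa_j$ relative to a known matrix $B_j$, and that $\theta_{ij}=\sup_{|z|<1}|\arg s_i-\arg s_j|<\pi$. Consider deterministic methods that use the $K_j$ only in matrix-vector products. Under Assumption 1 below, their optimal size-independent factor per round of products is the least $r$ for which the angles
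$$
\phi_j(r)=\arcsin\Big(\frac{\kappa_j-1}{4\sqrt{\kappa_j}}\Big(\frac1r-r\Big)\Big)\tag{2}
$$
are all defined and satisfy
$$
\phi_i(r)+\phi_j(r)+\theta_{ij}\le\pi\qquad(i\ne j).\tag{3}
$$
This is Theorem 2. In general the method that attains the factor pads the time window. Theorem 3 removes the padding for A-stable schemes with a known mass matrix. Theorems 4 and 5 show, for actual diffusion coefficients and under the hypotheses given in the abstract, that symmetrized MINRES and $\alpha$-circulant GMRES need order $\kappa$ steps where order $\sqrt\kappa$ is possible.

The order $\sqrt\kappa$ is known for a symmetric plus a skew-symmetric matrix. The HSS iteration [1] achieves the conjugate gradient (CG) factor, but it solves systems with the variable-coefficient matrix. The closest result is that of Chen and Wei [4]. They avoid those solves and obtain the error factor $(1+\kappa^{-1/2})^{-1/2}$, given exact shifted solves with the skew part. Here we find the exact factor, allow several variable coefficients and phases beyond $\pi/2$, and use only solves that are parallel in time.

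Several tools are borrowed. Expanding in a Möbius variable about a geometric mean follows Eyre and Milton [6]. Evaluation on a small circle is due to Bini [3] and Lubich [13]; see also [2]. The role of products of ellipses in polynomial approximation is classical [19]. The adversary argument follows Nemirovsky and Yudin [15]; see [5] for recent lower bounds for a single matrix.

Section 2 states the assumptions and Section 3 derives the iteration. Section 4 proves convergence and optimality. Section 5 treats MINRES and GMRES. Section 6 discusses implementation and examples, and Section 7 concludes. All results are for exact arithmetic.

## 2 Contrasts and phases of the BLTT system (1)

Write $\Re(C)=(C+C^*)/2$ and $\|v\|_H^2=v^*Hv$, and let $\mathbb D$ be the open unit disc.

**Assumption 1.**

(i) There are known SPD matrices $B_j$ and numbers $0<\mu_j\le L_j$ with $\mu_jB_j\preceq K_j\preceq L_jB_j$. The contrasts are $\kappa_j=L_j/\mu_j$, and $\kappa_1>1$.

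(ii) Each $s_j$ is holomorphic and zero-free in $\mathbb D$, has real coefficients, and satisfies $s_j(0)>0$. Moreover $s_1\equiv1$.

(iii) With $\arg s_j$ the continuous branch vanishing at $0$,
$$
\theta:=\max_{i,j}\theta_{ij}<\pi,\qquad \theta_{ij}:=\sup_{\mathbb D}|\arg s_i-\arg s_j|.
$$

**Remark 1.** The normalization $s_1\equiv1$ is reached by multiplying (1) by $T_N(s_1)^{-1}\otimes I_M$. The value $\kappa_j=1$ means that $K_j$ is known. Positive factors such as powers of the time step $\tau$ do not affect the $\theta_{ij}$. Neither commutativity nor diagonal dominance is assumed.

Put $\mathcal B=I_N\otimes B_1$ and
$$
c_j=\frac{L_j+\mu_j}2,\quad d_j=\frac{L_j-\mu_j}2,\quad \nu_j=\sqrt{\mu_jL_j},\quad \ell_j=\frac{d_j}{\nu_j}=\frac{\kappa_j-1}{2\sqrt{\kappa_j}},\quad \rho_j=\frac{\sqrt{\kappa_j}-1}{\sqrt{\kappa_j}+1}.
$$
Here $\rho_j$ is the CG factor for $K_j$ with preconditioner $B_j$. If $\kappa_j>1$, the angle (2) decreases strictly from $\pi/2$ to $0$ on $[\rho_j,1]$. If $\kappa_j=1$, it is zero.

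**Definition 1.** Let $\rho_*$ be the least $r\in[\max_j\rho_j,1]$ that satisfies (3). By Assumption 1, $0<\rho_*<1$.

**Definition 2.** A *$k$-round method* is a deterministic procedure that is given $N$, $M$, $\mathbf f$ and all $s_j,B_j,\mu_j,L_j$. In each of $k$ rounds it chooses at most $n_0$ vectors $x\in\mathbb R^M$ and receives all products $K_jx$. It then returns a vector $\tilde{\mathbf u}$. The number $n_0$ may depend on $k$ and $N$, but not on $M$. All other computations are free. For fixed $s_j,\mu_j,L_j$, define
$$
E_k=\inf_{k\text{-round methods}}\ \sup_{N,M,B_j,K_j,\mathbf f}\frac{\|\tilde{\mathbf u}-\mathbf u\|_{\mathcal B}}{\|\mathbf f\|_{\mathcal B^{-1}}}.
$$

A product with $\mathcal A$ or $\mathcal A^{\rm T}$ takes one round. The definition therefore includes Krylov methods with any preconditioner built from the given data. In the main example, the norms are the discrete $L^2(H^1_0)$ and $L^2(H^{-1})$ norms.

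## 3 The derivation of the proposed iteration

Consider first one term with $\kappa_j>1$, and drop the index $j$. The matrices
$$
K^+=\frac{K-\mu B}{2d},\qquad K^-=\frac{LB-K}{2d}
$$
are positive semidefinite, with $K^++K^-=B$ and $LK^++\mu K^-=K$. Let $X=K^+-K^-=(K-cB)/d$ and
$$
\Phi(\omega)=\frac{1+\omega}{1-\omega}K^++\frac{1-\omega}{1+\omega}K^-=B+2\,\frac{\omega X+\omega^2B}{1-\omega^2}.\tag{4}
$$
The first expression shows that $\Re\Phi(\omega)\succ0$ for $|\omega|<1$.

**Lemma 1.** *For a number $\sigma$ with $\Re\sigma>0$, set*
$$
\chi=\Re\sigma+\mathrm i\frac dc\operatorname{Im}\sigma,\qquad \xi=\nu|\chi|,\qquad \eta=\frac{\nu^2}{c}\operatorname{Im}\sigma,\qquad \omega=\frac{\sqrt\kappa\,\chi-|\chi|}{\sqrt\kappa\,\chi+|\chi|}.
$$
*Then $\sigma K=\mathrm i\eta B+\xi\Phi(\omega)$ and $\xi\ge\nu d|\sigma|/c$. If $\rho\le r<1$ and $|\arg\sigma|\le\pi/2-\phi(r)$, then $|\omega|\le r$.*

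*Proof.* We have $\xi\frac{1+\omega}{1-\omega}=L\chi$ and $\xi\frac{1-\omega}{1+\omega}=\mu\bar\chi$. Since $\mu+d=L-d=c$, we also have $L\chi+\mathrm i\eta=L\sigma$ and $\mu\bar\chi+\mathrm i\eta=\mu\sigma$. This proves the identity. Next,
$$
c^2|\chi|^2-\nu^2(\Re\sigma)^2=d^2|\sigma|^2,\qquad |\omega|^2=\frac{c|\chi|-\nu\Re\sigma}{c|\chi|+\nu\Re\sigma}.
$$
The first relation gives the bound on $\xi$. Together they give
$$
\frac1{|\omega|}-|\omega|=\frac{2\cos(\arg\sigma)}{\ell}\ge\frac{2\sin\phi(r)}{\ell}=\frac1r-r.\qquad\square
$$

Now fix $z\in\mathbb D$ and consider
$$
A(z)x=g,\qquad A(z)=\sum_js_j(z)K_j.
$$
By (3), the closed intervals with centers $\arg s_j(z)$ and radii $\pi/2-\phi_j(\rho_*)$ intersect pairwise. Hence they have a common point $\psi$. Put $\sigma_j=e^{-\mathrm i\psi}s_j(z)$.

If $\kappa_j>1$, take $\xi_j,\eta_j,\omega_j$ from Lemma 1, so that $|\omega_j|\le\rho_*$. If $\kappa_j=1$, put $\xi_j+\mathrm i\eta_j=\mu_j\sigma_j$, $\omega_j=0$, $X_j=0$ and $\Phi_j\equiv B_j$. In this case $\xi_j\ge0$. The function
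$$
F(\zeta)=\sum_j\big(\mathrm i\eta_jB_j+\xi_j\Phi_j(\omega_j\zeta)\big)
$$
then satisfies
$$
F(0)=\sum_j(\xi_j+\mathrm i\eta_j)B_j,\qquad F(1)=e^{-\mathrm i\psi}A(z),\qquad \Re F(\zeta)\succ0\quad(|\zeta|<1/\rho_*).\tag{5}
$$
So $F$ joins a constant-coefficient matrix to the true one.

We expand $e^{-\mathrm i\psi}F(\zeta)^{-1}g=\sum_lx_l\zeta^l$ and sum the series at $\zeta=1$. Let $y_{j,l}$ be the coefficients of this series divided by $1-\omega_j^2\zeta^2$, with $y_{j,-1}=y_{j,-2}=0$. Comparing coefficients by means of (4) gives $F(0)x_0=e^{-\mathrm i\psi}g$ and
$$
y_{j,l}=x_l+\omega_j^2y_{j,l-2},\qquad F(0)x_{l+1}=-2\sum_j\xi_j\big(\omega_jX_jy_{j,l}+\omega_j^2B_jy_{j,l-1}\big),\qquad l\ge0.\tag{6}
$$
Each step needs one product with each $K_j$ and one solve with $F(0)$.

To solve (1), write $\mathbf f=(f_0;\dots;f_{N-1})$ and $\hat f(z)=\sum_{n<N}f_nz^n$. Choose $\alpha\in(0,1)$ and an integer $m\ge1$. Put $z_q=\alpha^{1/N}e^{2\pi\mathrm iq/(mN)}$ for $0\le q<mN$.

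**Step 1.** Compute all $\hat f(z_q)$.

**Step 2.** For each $q$, run (6) with $z=z_q$ and $g=\hat f(z_q)$, and set $x^{[q]}=x_0+\dots+x_k$.

**Step 3.** Return the vector $\mathbf u_k$ whose $n$th block is the real part of $\frac1{mN}\sum_qz_q^{-n}x^{[q]}$, for $0\le n<N$.

The $A(z_q)$ are the blocks obtained by diagonalizing a block $\alpha^m$-circulant approximation on a window of $mN$ steps. This is a $k$-round method with $n_0=2pmN$.

## 4 Convergence analysis of the proposed iteration

### 4.1 Properties of matrix functions with positive real part

Part (a) of the next lemma is the matrix form of Carathéodory's coefficient inequality.

**Lemma 2.** *(a) Let $G(\zeta)=\sum_lG_l\zeta^l$ be holomorphic with $\Re G\succeq0$ for $|\zeta|<1/r$, and put $H=\Re G_0$. Then $|v^*G_lw|\le2r^l\|v\|_H\|w\|_H$ for $l\ge1$.*

*(b) Let $r<1$, and let $F$ be holomorphic with $\Re F\succ0$ for $|\zeta|<1/r$. Suppose that $\Re F(0)\succeq\xi B\succ0$. If $F(\zeta)^{-1}g=\sum_lx_l\zeta^l$, then*
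$$
\Big\|F(1)^{-1}g-\sum_{l\le k}x_l\Big\|_B\le\frac{2r^{k+1}}{\xi(1-r)}\|g\|_{B^{-1}}.
$$

*Proof.* For $R<1/r$ and $l\ge1$,
$$
R^lG_l=\frac1\pi\int_0^{2\pi}e^{-\mathrm ilt}\,\Re G(Re^{\mathrm it})\,dt,\qquad H=\frac1{2\pi}\int_0^{2\pi}\Re G(Re^{\mathrm it})\,dt.
$$
The Cauchy–Schwarz inequality and $R\to1/r$ give (a).

For (b), take $G=F^{-1}$, so that $\Re G=G^*(\Re F)G\succeq0$. Coercivity gives $\|B^{1/2}G_0B^{1/2}\|_2\le1/\xi$, hence $H\preceq\xi^{-1}B^{-1}$. Part (a) with $v=Bx_l$ and $w=g$ yields $\|x_l\|_B\le2r^l\xi^{-1}\|g\|_{B^{-1}}$. Sum over $l>k$. $\square$

### 4.2 Convergence analysis

**Theorem 1.** *Under Assumption 1, for all $N,M,k,m$ and $\alpha\in(0,1)$,*
$$
\|\mathbf u_k-\mathbf u\|_{\mathcal B}\le\left(\frac{2c_1}{\nu_1d_1}\,\frac{\rho_*^{k+1}}{\alpha(1-\rho_*)}+\frac1{\mu_1\cos(\theta/2)}\,\frac{\alpha^m}{1-\alpha^m}\right)\|\mathbf f\|_{\mathcal B^{-1}}.
$$

*Proof.* For each $z$, the numbers $\arg s_j(z)$ lie in an interval of length $\theta$. Let $\psi_0$ be its midpoint. Then $\Re(e^{-\mathrm i\psi_0}A(z))\succeq\mu_1\cos(\theta/2)B_1$. Hence
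$$
\|B_1^{1/2}A(z)^{-1}B_1^{1/2}\|_2\le C_0:=\frac1{\mu_1\cos(\theta/2)}\qquad(z\in\mathbb D).
$$
Write $A(z)^{-1}\hat f(z)=\sum_{n\ge0}u_nz^n$. The first $N$ coefficients are the blocks of $\mathbf u$. Parseval's identity gives $\sum_{n\ge0}\|u_n\|_{B_1}^2\le C_0^2\|\mathbf f\|_{\mathcal B^{-1}}^2$.

If Step 2 were exact, Step 3 would return the blocks $\sum_{i\ge0}\alpha^{mi}u_{n+imN}$. The terms with $i\ge1$ have total $\mathcal B$-norm at most $C_0\alpha^m(1-\alpha^m)^{-1}\|\mathbf f\|_{\mathcal B^{-1}}$.

Since $|\sigma_1|=1$, Lemma 1 gives $\Re F(0)\succeq(\nu_1d_1/c_1)B_1$. By (5) and Lemma 2(b), the error of Step 2 at $z_q$ has $B_1$-norm at most $\epsilon\|\hat f(z_q)\|_{B_1^{-1}}$, where
$$
\epsilon=\frac{2c_1\rho_*^{k+1}}{\nu_1d_1(1-\rho_*)}.
$$
Let $e_n$ be the resulting error in the $n$th block. Two applications of the discrete Parseval identity give
$$
\alpha^2\sum_{n<N}\|e_n\|_{B_1}^2\le\sum_{n<N}\alpha^{2n/N}\|e_n\|_{B_1}^2\le\epsilon^2\sum_{n<N}\alpha^{2n/N}\|f_n\|_{B_1^{-1}}^2\le\epsilon^2\|\mathbf f\|_{\mathcal B^{-1}}^2.
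$$
Add the two contributions. $\square$

### 4.3 Optimality

**Lemma 3.** *Let $0<r<\rho_*$. There are $z_0\in\mathbb D$, numbers $\beta_j>0$ with $\beta_1=1$, and complex numbers $|w_j|\le1$ with the following property. If*
$$
\lambda_j(\zeta)=c_j+\frac{d_j}2\big(w_j\zeta+\bar w_j\zeta^{-1}\big),\qquad a(z,\zeta)=\sum_j\beta_js_j(z)\lambda_j(\zeta),
$$
*then $a(z_0,r)=0$.*

*Proof.* Put $y=(1/r-r)/2$. As $w_j$ varies, $\lambda_j(r)$ fills the ellipse $\mathcal E_j$ with center $c_j$ and semi-axes $d_j\sqrt{1+y^2}$ and $d_jy$. It is enough to make a partial sum of the terms $\beta_js_j(z_0)\lambda_j$ vanish, with at least one $\lambda_j$ interior to $\mathcal E_j$. The remaining terms can then be given small weights and absorbed by moving that point. A final scaling gives $\beta_1=1$.

If $r<\rho_j$ for some $j$, then $0$ is interior to $\mathcal E_j$, and one term suffices.

Otherwise all the ellipses lie in the closed right half-plane. Suppose that $d_j>0$ and $|t|\le\pi/2$. The ray of argument $t$ meets the interior of $\mathcal E_j$ exactly when $c_j|\sin t|<d_j(\sin^2t+y^2)^{1/2}$, that is, when $|t|<\phi_j(r)$.

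Since $r<\rho_*$, condition (3) fails for some pair $i,j$. After exchanging them if necessary, there is a $z_0$ with
$$
\arg s_i(z_0)-\arg s_j(z_0)=\pi-t\big(\phi_i(r)+\phi_j(r)\big),\qquad 0<t<1.
$$
At least one of $\mathcal E_i,\mathcal E_j$ is nondegenerate, because $\theta_{ij}<\pi$. Choose $\lambda_i\in\mathcal E_i$ of argument $t\phi_i(r)$ and $\lambda_j\in\mathcal E_j$ of argument $-t\phi_j(r)$, each interior when its ellipse is nondegenerate. Then $s_i(z_0)\lambda_i$ and $s_j(z_0)\lambda_j$ point in opposite directions, so suitable positive weights cancel them. $\square$

**Theorem 2.** *Under Assumption 1 there is a constant $C$, and for each $r\in(0,\rho_*)$ a constant $C_r>0$, such that*
$$
C_r\,r^k\le E_k\le C\rho_*^k\qquad(k\ge1).
$$
*In particular, $\lim_{k\to\infty}E_k^{1/k}=\rho_*$.*

*Proof.* The upper bound is Theorem 1 with $\alpha=1/2$ and $m=\lceil k\log_2(1/\rho_*)\rceil$.

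For the lower bound, take the data of Lemma 3. Let $\mathcal V$ be the space of real functions on the $(2k+3)$th roots of unity, with the mean-square norm. Let $\mathcal V_l$ consist of the trigonometric polynomials of degree at most $l$, so that $\mathcal V=\mathcal V_{k+1}$. On the unit circle $\lambda_j$ takes values in $[\mu_j,L_j]$. Multiplication by it is a symmetric operator $\Lambda_j$ on $\mathcal V$ that maps $\mathcal V_{l-1}$ into $\mathcal V_l$.

For an isometry $U:\mathcal V\to\mathbb R^M$, consider the admissible problem
$$
B_j=\beta_jI,\qquad K_j=\beta_j\big(\mu_jI+U(\Lambda_j-\mu_jI)U^*\big),\qquad \mathbf f=(U1;0;\dots;0).
$$
Here $\mathcal B=I$ and $\|\mathbf f\|_2=1$. By Assumption 1(iii), $a(z,\zeta)\neq0$ for $z\in\mathbb D$ and $|\zeta|=1$. The solution has blocks $Uv_n$, where $1/a(z,\zeta)=\sum_nv_n(\zeta)z^n$.

Given a method, take $M\ge2k+3+kn_0+N$ and construct $U$ while the method runs. First fix $U$ on $\mathcal V_0$. When the queries of round $l$ arrive, extend $U$ to $\mathcal V_l\ominus\mathcal V_{l-1}$, with new range orthogonal to all queries made so far. Later extensions will also be orthogonal to them. For each such query $x$, the vector $U^*x$ is therefore already determined and lies in $\mathcal V_{l-1}$. Hence $K_jx$ is determined by $U|_{\mathcal V_l}$.

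After the method returns $\tilde{\mathbf u}$, extend $U$ to $\mathcal V\ominus\mathcal V_k$, with new range orthogonal to all queries and all blocks $\tilde u_n$. The resulting matrices agree with every answer given, and $U^*\tilde u_n\in\mathcal V_k$. Thus $Q=\sum_{n<N}z_0^nU^*\tilde u_n$ is a Laurent polynomial in $\zeta$ of degree at most $k$. By Cauchy–Schwarz,
$$
\|\tilde{\mathbf u}-\mathbf u\|_2\ge\sqrt{1-|z_0|^2}\,\Big\|\sum_{n<N}z_0^nv_n-Q\Big\|.\tag{7}
$$

The function $P(\zeta)=\zeta^{k+1}\big(1-a(z_0,\zeta)Q(\zeta)\big)$ is a polynomial of degree at most $2k+2$, and $P(r)=r^{k+1}$. Its coefficient vector therefore has Euclidean norm at least $\sqrt{1-r^2}\,r^{k+1}$. This norm equals the mean-square norm of $P$ on our $2k+3$ points. Consequently
$$
\Big\|\frac1{a(z_0,\cdot)}-Q\Big\|\ge\frac{\sqrt{1-r^2}\,r^{k+1}}{\max_{|\zeta|=1}|a(z_0,\zeta)|}.\tag{8}
$$
Choose $N$ at the outset so large that $\|\sum_{n\ge N}z_0^nv_n\|$ is at most half the right side of (8). Then (7) and (8) give the lower bound, since the data of Lemma 3 do not depend on $k$. $\square$

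**Corollary 1.** *Let $p=2$, and let $\ell_+\ge\ell_-$ be the numbers $\ell_1,\ell_2$ in decreasing order. Then*
$$
\rho_*=\frac D{1+\sqrt{1+D^2}},\qquad
D=\begin{cases}\ell_+,&\ell_+\cos\theta\ge\ell_-,\\[1mm] \dfrac{\sqrt{\ell_1^2+\ell_2^2-2\ell_1\ell_2\cos\theta}}{\sin\theta},&\text{otherwise.}\end{cases}
$$
*If $\kappa_2=1$, then $\rho_*$ equals the CG factor $\rho_1$ if and only if $\Re s_2\ge0$ in $\mathbb D$.*

*Proof.* Define $D$ by $1/D=(1/r-r)/2$, so that $\sin\phi_j(r)=\ell_j/D$. The least permitted value is $D=\ell_+$. It satisfies (3) exactly when $\ell_+\cos\theta\ge\ell_-$.

Otherwise, consider the possibly degenerate triangle with sides $\ell_1,\ell_2$ and included angle $\theta$. Its other two angles are less than $\pi/2$. By the law of sines, they equal $\phi_1$ and $\phi_2$ when $D$ has the stated value. Equality then holds in (3), so this value is the least one. The last claim is the case $\ell_2=0$. $\square$

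**Remark 2.** For fixed $m$, the choice $\alpha=\rho_*^{k/(m+1)}$ in Theorem 1 gives the factor $\rho_*^{m/(m+1)}$. Without padding ($m=1$), asymptotically at most twice the optimal number of rounds is needed. The lower bound in Theorem 2 is a worst case over all matrices allowed by Assumption 1. It does not restrict methods that use the entries of $K_j$, such as algebraic multigrid.

### 4.4 A-stable schemes with a fixed $\alpha$

For a linear multistep method, the condition $\Re s_2\ge0$ is A-stability. In this case, with a known mass matrix, the optimal factor needs no padding, and the stiffness matrix may change from step to step. Drop the index $1$ and consider
$$
\mathcal A=T_N(s)\otimes K_2+\mathcal K,\qquad\mathcal K=\operatorname{blockdiag}(K^{(n)})_{n=1}^N,\qquad\mu B\preceq K^{(n)}\preceq LB.\tag{9}
$$
Let $Z_\beta$ be the $N\times N$ lower shift matrix with $\beta$ in its top right corner. For $|\beta|<1$ put $C_\beta=s(Z_\beta)$. This matrix is $\beta$-circulant, and $C_0=T_N(s)$. Define
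$$
\mathcal M_\alpha=C_\alpha\otimes K_2+\nu\mathcal B,\qquad\mathcal R=(C_\alpha-C_0)\otimes K_2,\qquad\mathcal X=(\mathcal K-c\mathcal B)/d.
$$
Start from $\mathcal M_\alpha\mathbf x_0=\mathbf f$ and $\mathbf y_{-1}=\mathbf y_{-2}=0$, and iterate
$$
\mathbf y_l=\mathbf x_l+\rho^2\mathbf y_{l-2},\qquad\mathcal M_\alpha\mathbf x_{l+1}=\mathcal R\mathbf x_l-2\nu\big(\rho\mathcal X\mathbf y_l+\rho^2\mathcal B\mathbf y_{l-1}\big).\tag{10}
$$

**Theorem 3.** *In (9), let $K_2$, $B$ and the $K^{(n)}$ be SPD, and let $\kappa>1$. Let $s$ be holomorphic in $\mathbb D$ with real coefficients and $\Re s\ge0$. If $0<\alpha\le\rho/(2+3\rho)$, then*
$$
\Big\|\mathbf u-\sum_{l\le k}\mathbf x_l\Big\|_{\mathcal B}\le\frac2\mu\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{k+1}\|\mathbf f\|_{\mathcal B^{-1}}.
$$
*In particular, $\alpha=1/9$ is admissible on every mesh whenever $\kappa\ge4$.*

*Proof.* For $|\beta|<1$, the matrix $Z=Z_\beta$ is a contraction with spectrum in $\mathbb D$. For $|w|=1$,
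$$
\Re\big((wI+Z)(wI-Z)^{-1}\big)=(wI-Z)^{-*}(I-Z^*Z)(wI-Z)^{-1}\succeq0.
$$
By the Herglotz representation, $s$ is an integral of the functions $(w+z)/(w-z)$ against a positive measure. Hence $\Re C_\beta\succeq0$. Lemma 2(a), applied to the holomorphic function $\beta\mapsto C_\beta$, gives
$$
|v^*(C_\alpha-C_0)v|\le\frac{2\alpha}{1-\alpha}\,v^*(\Re C_0)v.
$$
The condition on $\alpha$ says that $(1+1/\rho)\,2\alpha/(1-\alpha)\le1$. Therefore $\Re\big(C_0+(1-\zeta)(C_\alpha-C_0)\big)\succeq0$ for $|\zeta|<1/\rho$.

Form $\Phi$ as in (4) from $\mathcal K$ and $\mathcal B$, and set
$$
F(\zeta)=C_0\otimes K_2+(1-\zeta)\mathcal R+\nu\Phi(\rho\zeta).
$$
Then $\Re F\succ0$ for $|\zeta|<1/\rho$, $F(0)=\mathcal M_\alpha$, and $\Re F(0)\succeq\nu\mathcal B$. Lemma 1 with $\sigma=1$ gives $\nu\Phi(\rho)=\mathcal K$, so $F(1)=\mathcal A$. The vectors $\mathbf x_l$ in (10) are the Taylor coefficients of $F(\zeta)^{-1}\mathbf f$. Apply Lemma 2(b) and use $\nu(1-\rho)\ge\mu$. $\square$

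## 5 Lower bounds for preconditioned MINRES and GMRES

We now turn to actual diffusion operators. Let $\Omega=(0,1)^2$ carry a uniform grid of width $h$ with $M$ interior nodes. Let $K_a$ be the five-point Dirichlet matrix of $-\nabla\cdot(a\nabla)$, with $a$ sampled at edge midpoints. We assume $\mu\le a\le L$ and put $\kappa=L/\mu>1$, $d=(L-\mu)/2$ and $\mathcal B=I_N\otimes(-\Delta_h)$. Let $\Pi_k$ be the set of real polynomials $q$ of degree at most $k$ with $q(0)=1$.

### 5.1 MINRES for the symmetrized system

**Lemma 4.** *Let $E\subset\mathbb R\setminus\{0\}$ be a finite union of compact intervals with $\int_Ed\lambda/|\lambda|\ge2\log\kappa$. Then $\max_E|q|\ge\big(\frac{\kappa-1}{\kappa+1}\big)^k$ for all $q\in\Pi_k$.*

*Proof.* We use a signed variant of a function of Pommerenke [18]:
$$
\Psi(\zeta)=\tanh\Big(\frac14\int_E\frac{\operatorname{sgn}\lambda}{\lambda-\zeta}\,d\lambda\Big).
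$$
Off $E$, the imaginary part of the integral has modulus less than $\pi$, so $|\Psi|<1$. Also $\Psi(\infty)=0$ and $\Psi(0)\ge\frac{\kappa-1}{\kappa+1}$. Apply the maximum principle to $q\Psi^k$ on the complement of $E$ in the Riemann sphere. $\square$

Let $\mathcal A_a=T\otimes I_M+W\otimes K_a$, where $T$ and $W$ are real lower triangular Toeplitz matrices of order $N$ with diagonal entries $t_0\ge0$ and $w_0>0$. All of $N,T,W$ may depend on $h$. This form covers the backward Euler, Crank–Nicolson and L1 systems of [9].

Let $Y$ be the anti-identity matrix and $\mathcal Y=Y\otimes I_M$. Let $\mathcal D$ be the set of functions $\Omega\to[\mu,L]$ that are piecewise constant on finitely many axis-parallel rectangles. For an SPD matrix $\mathcal P_h$, put
$$
H_a=\mathcal P_h^{-1/2}\mathcal Y\mathcal A_a\mathcal P_h^{-1/2}.
$$

**Theorem 4.** *Suppose that $N$ is even and $h^2t_0/w_0\to0$. Let the $\mathcal P_h$ be any SPD matrices, independent of $a$, for which there is a $C$ such that all eigenvalues of $H_a$ satisfy*
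$$
1/C\le|\lambda|\le C\qquad\text{for all }a\in\mathcal D\text{ and all }h.\tag{11}
$$
*Then, for each $k$, the residuals of preconditioned MINRES for $\mathcal Y\mathcal A_a\mathbf u=\mathcal Y\mathbf f$ satisfy*
$$
\liminf_{h\to0}\ \sup_{a\in\mathcal D,\ \mathbf f}\frac{\|\mathbf r_k\|_{\mathcal P_h^{-1}}}{\|\mathbf r_0\|_{\mathcal P_h^{-1}}}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^k.
$$
*This remains true if the mean of $a$, over $\Omega$ or over the grid, is prescribed to be any $\bar a\in(\mu,L)$.*

*Proof.* For a real symmetric matrix, the worst-case residual ratio equals $\min_{q\in\Pi_k}\max_\lambda|q(\lambda)|$, where $\lambda$ runs over the eigenvalues [7]. We construct a coefficient whose spectrum nearly contains a set as in Lemma 4.

The map $a\mapsto H_a$ is affine. Applying (11) to the two coefficients $\frac{L+\mu}2\pm d(a-b)/\|a-b\|_\infty$ gives
$$
\|H_a-H_b\|_2\le(C/d)\|a-b\|_\infty\qquad(a,b\in\mathcal D).\tag{12}
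$$
Take a sequence of meshes that realizes the lower limit, and take all limits along a fixed free ultrafilter on it. Let $\sigma_a$ be the weak limit of the normalized eigenvalue counting measures of $H_a$.

*Step 1: a maximal coefficient.* Fix $0<\delta<1/(2C)$. Cover the set in (11) by finitely many open intervals of length $\delta$. Say that $a$ *occupies* such an interval $J$ if $\sigma_a(J)>0$. Among all $a\in\mathcal D$ with $|\int a-\bar a|<\delta$, choose one that occupies the most intervals. Let $E$ be the closure of their union.

Choose a square $\Omega'\subset\Omega$ whose area $v$ satisfies $|\int a-\bar a|+vL<\delta$ and $v<\sigma_a(J)$ for every occupied $J$. For $t\in[\mu,L]$, let $a_t$ equal $t$ on $\Omega'$ and $a$ elsewhere. Let $F_t$ be the distribution function of $\sigma_{a_t}$.

*Step 2: the effect of changing the square.* The symmetric matrix $YW$ is nonsingular and has a zero principal block of order $N/2$. So it has $N/2$ eigenvalues of each sign. If $b$ and $b'$ differ only on $\Omega'$, then $K_b-K_{b'}$ has rank at most $(v+o(1))M$. The matrix $H_b-H_{b'}$ is congruent to $YW\otimes(K_b-K_{b'})$, so it has at most $(v/2+o(1))MN$ eigenvalues of each sign. By interlacing, the distribution functions of $\sigma_b$ and $\sigma_{b'}$ differ by at most $v/2$.

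It follows that $\sigma_{a_t}(J)\ge\sigma_a(J)-v>0$ for every occupied $J$. By maximality, $a_t$ occupies no other interval, so $\sigma_{a_t}$ is supported in $E$. For $\lambda\notin E$, Weyl's inequality and (12) now show that $F_t(\lambda)$ is locally constant in $t$. Thus $F_\mu=F_L$ outside $E$. Integration by parts gives
$$
\int\log|\lambda|\,d(\sigma_{a_L}-\sigma_{a_\mu})=\int_E(F_\mu-F_L)\frac{d\lambda}\lambda\le\frac v2\int_E\frac{d\lambda}{|\lambda|}.\tag{13}
$$

*Step 3: determinants.* Put $t_*=t_0/w_0$. Since $\mathcal A_a$ is block triangular, the left side of (13) equals
$$
\lim\frac1M\log\frac{\det(t_*I+K_{a_L})}{\det(t_*I+K_{a_\mu})}.
$$
The preconditioner has cancelled. The pencil formed by these two matrices has all its eigenvalues at least $1$.

The nodes whose four edge midpoints lie in $\Omega'$ form a rectangular subgrid with $(v+o(1))M$ points. On vectors supported there, the two quadratic forms are those of $t_*I-L\Delta_h$ and $t_*I-\mu\Delta_h$. Choose $\epsilon_h\to0$ with $h^2t_*/\epsilon_h\to0$. By the explicit sine formula, all but $o(M)$ eigenvalues of the subgrid Laplacian exceed $\epsilon_hh^{-2}$.

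By the min-max principle, at least $(v-o(1))M$ eigenvalues of the pencil are therefore at least $\kappa-o(1)$. So the left side of (13) is at least $v\log\kappa$, and
$$
\int_E\frac{d\lambda}{|\lambda|}\ge2\log\kappa.
$$

*Step 4: conclusion.* A convex combination $\tilde a$ of $a$ with $\mu$ or $L$ has mean exactly $\bar a$, in either sense, and satisfies $\|\tilde a-a\|_\infty=O(\delta)$ for small $h$. For a set of meshes in the ultrafilter, $H_a$ has an eigenvalue in every occupied interval. For these meshes, (12) shows that each point of $E$ is within $O(\delta)$ of an eigenvalue of $H_{\tilde a}$.

On $E$ we have $1/(2C)\le|\lambda|\le2C$, so $E$ has length at least $(\log\kappa)/C$. The Remez and Markov inequalities give $\max_{[-2C,2C]}|q'|\le C'\max_E|q|$ for $q\in\Pi_k$, where $C'$ depends only on $k,C,\kappa$. Hence the maximum of $|q|$ on the spectrum of $H_{\tilde a}$ is at least $(1-O(\delta))\max_E|q|$. Apply Lemma 4 and let $\delta\to0$. $\square$

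**Remark 3.** Condition (11) expresses mesh independence, and $C$ may be arbitrarily large. On a fixed time grid it holds for the mean-value ABAC preconditioner of [9] with any $\alpha\in(0,1)$, for the three schemes above. Indeed, $\mathcal B^{-1/2}\mathcal A_a\mathcal B^{-1/2}$ is block triangular with a fixed number of bounded blocks, and its diagonal blocks are at least $w_0\mu I$. Moreover, in the sine basis, $\mathcal B^{-1}\mathcal P_h$ splits into SPD blocks of order $N$. They depend continuously on the reciprocal of an eigenvalue of $-\Delta_h$, and remain positive definite on a compact interval containing all these reciprocals.

### 5.2 GMRES with the block $\alpha$-circulant preconditioner

**Theorem 5.** *Let $\kappa\ge3$ and $\bar a\in(\mu,L)$. Suppose that $a=\mu$ on some disc and $a=L$ on another. On a fixed time interval, let*
$$
\mathcal A=\tau^{-1}(I-Z_0)\otimes I_M+I_N\otimes K_a,\qquad\mathcal P=\tau^{-1}(I-Z_\alpha)\otimes I_M+\bar a\mathcal B,
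$$
*where $\alpha\in[0,1]$ may depend on the mesh. Then, for each $k$, the residuals minimized by left or right preconditioned GMRES satisfy*
$$
\liminf_{h,\tau\to0}\ \sup_{\mathbf f}\frac{\|\mathbf r_k\|_2}{\|\mathbf r_0\|_2}\ge\Big(\frac{4\kappa-\pi^2}{4\kappa+\pi^2}\Big)^k.
$$

*Proof.* Let $\chi_j(\mathbf x,t)$ be finitely many real smooth functions with disjoint compact supports. Each support lies in the open time interval and in one of the two discs, where $a=a_j\in\{\mu,L\}$. For real $\omega_j$, put
$$
g=\Re\sum_j\chi_j\,\frac{e^{\mathrm i(n^2\omega_jt+nx_1)}}{n^{2k}(\mathrm i\omega_j+\bar a)^k},\qquad z_j=\frac{\mathrm i\omega_j+a_j}{\mathrm i\omega_j+\bar a}.
$$
Let $\mathbf g$ be the grid values of $g$, and choose $\mathbf f$ so that $\mathbf r_0=\mathcal P^k\mathbf g$.

On fine meshes, in products of at most $k$ factors applied to $\mathbf g$, the matrices $\mathcal A$ and $\mathcal P$ act as commuting difference operators. The corner entry $\alpha$ multiplies only zeros. For either side of preconditioning, the $l$th Krylov vector is therefore $\mathcal A^l\mathcal P^{k-l}\mathbf g$, for $0\le l\le k$. As $h,\tau\to0$, it converges uniformly to
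$$
(\partial_t-a\Delta)^l(\partial_t-\bar a\Delta)^{k-l}g=\Re\sum_j\chi_jz_j^le^{\mathrm i(n^2\omega_jt+nx_1)}+O(1/n).
$$
Now let $n\to\infty$. The squared residual ratio, as a quadratic form in the residual polynomial $q$, tends to $\int|q|^2d\sigma$. Here $\sigma$ is the probability measure with masses proportional to $\|\chi_j\|_{L^2}^2$ at the $z_j$.

The $z_j$ can be any points other than $1$ on the two tangent circles with diameters $[\mu/\bar a,1]$ and $[1,L/\bar a]$. So $\sigma$ can approximate the harmonic measure $\sigma_0$, at the point $0$, of their common exterior in the Riemann sphere. The form $\int|q|^2d\sigma_0$ is positive definite, so the minima over $\Pi_k$ converge too.

Put $x=\mu/(\bar a-\mu)$, $y=\bar a/(L-\bar a)$ and $S=1+x+y$. The map $w=1/(1-z)$ sends the exterior onto the strip $-y<\Re w<1+x$. The function
$$
\Psi(z)=\frac{\sin(\pi w/2S)}{\sin(\pi(w+2y)/2S)}
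$$
is bounded and holomorphic in the exterior, has modulus one on the circles away from $1$, and vanishes at $z=\infty$. Hence $\Psi(0)^k=\int q\Psi^kd\sigma_0$ for $q\in\Pi_k$. This gives $\int|q|^2d\sigma_0\ge\Psi(0)^{2k}$.

Finally, $\Psi(0)=(1-t)/(1+t)$ with $t=\tan\frac{\pi x}{2S}\tan\frac{\pi y}{2S}$. Since $\tan\frac{\pi u}2\le\frac\pi2\frac u{1-u}$ on $[0,1)$,
$$
t\le\frac{\pi^2}4\,\frac{xy}{(1+x)(1+y)}=\frac{\pi^2}{4\kappa}.\qquad\square
$$

## 6 Implementation and examples

### 6.1 Implementation

Suppose that the spatial matrices are sparse and that the $B_j$ are diagonalized by the sine transform. In (10), assume the same of $K_2$. One round of (6) over all frequencies costs $O(mNM\log M)$ operations. The frequencies are independent, and FFTs in time are needed only in Steps 1 and 3.

One step of (10) costs $O(MN\log(MN))$ operations, the same order as one ABAC-preconditioned MINRES step. Neither recurrence uses inner products, and both store a bounded number of vectors. They do require the bounds $\mu_j$ and $L_j$, which follow from the ranges of the coefficients.

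### 6.2 Heat equations and non-local evolutionary equations

By Corollary 1, the optimal number of rounds for accuracy $\epsilon$ is asymptotic to $\log(1/\epsilon)/\operatorname{arsinh}(1/D)$ as $\epsilon\to0$. For large $D$ this is about $D\log(1/\epsilon)$. In the table, $\ell_j=(\kappa_j-1)/(2\sqrt{\kappa_j})$, and CQ means convolution quadrature based on backward Euler or BDF2.

| Equation and scheme | Mass matrix | $D$ |
|---|---|---|
| Heat; backward Euler, BDF2, Crank–Nicolson | known | $\ell_1$ |
| Heat; the same schemes | contrast $\kappa_2$ | $\sqrt{\ell_1^2+\ell_2^2}$ |
| Heat; BDF3, 4, 5, 6 | known | about $1.002\ell_1,\ 1.04\ell_1,\ 1.27\ell_1,\ 3.26\ell_1$ |
| Subdiffusion, $0<\gamma<1$; L1 or CQ | known | $\ell_1$ |
| Diffusion-wave, $1<\gamma<2$; CQ | known | $\ell_1/\sin(\gamma\pi/2)$ |
| Any $0<\gamma<2$; CQ | $\kappa_2=\kappa_1$ | $\ell_1/\cos(\gamma\pi/4)$ |

Take backward Euler with $\kappa=10^4$. Theorem 3 guarantees an error of at most $10^{-6}\mu^{-1}\|\mathbf f\|_{\mathcal B^{-1}}$ after 726 solves with $\mathcal M_{1/9}$, on every mesh. In the settings of Theorems 4 and 5, a residual reduction by $10^{-6}$ can take more than 69,000 MINRES steps or 27,000 GMRES steps on sufficiently fine meshes. These figures are evaluations of the theorems; no numerical experiments are reported.

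## 7 Conclusions

Under Assumption 1, the angle condition (3) gives the exact size-independent convergence factor for deterministic methods that access the variable-coefficient matrices only through products. A short recurrence on a padded time window attains it, without commutativity or diagonal dominance. For A-stable schemes with a known mass matrix, the factor is that of CG for a single elliptic problem, and one block $\alpha$-circulant solve per round with a fixed $\alpha$ suffices. Under the hypotheses of Theorem 4, time-reversal symmetrization cannot reach this rate with any SPD preconditioner. It remains open whether, in the general case, the exact factor $\rho_*$ can be attained with a bounded number of products per time step in each round.
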